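# An Exact Acceptance Test for Single Stochastic Gradients That Attains the Information Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a Markov chain that reads one stochastic gradient per step, does $O(d)$ work, and leaves the target distribution exactly invariant. It is momentum SGD with sign updates, an exponential step length, and a scalar test that decides what fraction of each gradient to accept. The gradient noise may have any bounded law, and its covariance is never estimated. Nevertheless, when the noise is large the chain follows natural-gradient SGD driven by the same gradients, and it converges to the Langevin diffusion preconditioned by the inverse noise covariance. Its long-run variance per gradient then equals the Cramér–Rao bound for all bounded observables at once, with no convexity assumption. For log-concave targets we prove a finite-sample bound whose leading term contains neither the dimension, the condition number, nor the bound on the gradients.

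## 1 INTRODUCTION

Sampling a posterior by Markov chain Monte Carlo (MCMC) normally costs a pass over the data per step. Minibatch methods avoid that cost, but they feed noise of unknown distribution into the chain.

Seita et al. (2017) proposed to put this noise to work. An acceptance test needs randomness anyway, so they let the minibatch supply part of it and added a correction variable to supply the rest. Their test is approximate, because it relies on the Central Limit Theorem, an estimated variance and a numerical deconvolution. They argued that speed is limited by the information in the data, suggested that momentum could carry information between minibatches, and named Hamiltonian and Langevin dynamics as the main next step.

This raises a question. Can a chain with the cost of SGD be exact and also use *all* the information in its gradients? One would expect it to need the noise covariance, a $d\times d$ matrix that varies with the parameter, both to set the temperature and to precondition the dynamics.

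We show that a scalar test on the momentum update does both jobs. Its correction is linear in the gradient, so it is exact for a batch of size one. The small fractions of gradient that it rejects add up to a friction proportional to the noise covariance.

Exactness requires a bound $G$ on the gradients. The bound affects only a lower-order term in the cost, so it can be very loose. Our contributions are the following.

- We construct the test and prove that it is exact for every bounded unbiased gradient estimator (Theorem 1).
- We show that the chain performs natural-gradient SGD, including the drift caused by a varying metric, without forming a matrix (Theorem 2).
- We show that at large noise its mean squared error is within a factor $1.2$ of the information bound at every run length, and that its long-run variance equals the bound (Theorem 3). The subsampled Bouncy Particle Sampler loses at least a factor $\sqrt d$.
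- We give finite-sample bounds in any dimension (Theorems 4 and 5). For well-specified logistic regression they yield one effective sample per pass over the data, while the dimension and condition number are allowed to grow.

## 2 PRELIMINARIES

A noisy Metropolis test can be made exact when the noise is Gaussian with known variance (Ceperley and Dewing, 1999). For general noise, exact tests use auxiliary variables and bounds on the likelihood terms (Maclaurin and Adams, 2014; Zhang et al., 2020; Yuan and Wang, 2024). Their guaranteed costs scale with those bounds.

F. Chen et al. (2026) obtain high-accuracy samples from light-tailed stochastic gradients. Their noise term is the *total* noise variance times a Poincaré or log-Sobolev constant. Ou and Wang (2026) find the minimax order in fixed dimension. Our aim is the best possible cost for each individual target.

### 2.1 NOTATION

The target is $\pi\propto e^{-U}$ with $U\in C^1(\mathbb R^d)$. A request at $\theta$ to the *oracle* returns a fresh random vector $g\sim P_\theta$ with
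$$\mathbb E g=\nabla U(\theta),\qquad |g|_1\le G. \tag{1}$$
For $N$ data points at temperature $K$, we have $U=U_0+K^{-1}\sum_i\ell_i$ and $g=\nabla U_0+(N/K)\nabla\ell_I$, with $I$ uniform.

Write $\Sigma(\theta)=\operatorname{Cov}(g)$ and $M(\theta)=\mathbb E gg^\top=\Sigma+\nabla U\nabla U^\top$. The symbol $\|\cdot\|$ is the $L^2$ norm at stationarity, using the Euclidean norm for vectors and the Frobenius norm for matrices. For a vector field $J$ with Jacobian $DJ$, put
$$\operatorname{div}_\pi J=\operatorname{div}J-\nabla U\cdot J.$$
For a chain started at stationarity, put
$$\operatorname{MSE}_T(f)=\mathbb E\Big(\frac1T\sum_{k=1}^Tf(\theta_k)-\pi f\Big)^2.$$

### 2.2 THE INFORMATION BOUND

Consider a sampler that receives $\theta_0$ and otherwise sees the target only through the oracle. It may use unlimited memory and computation. Call it *exact* if, for every target and oracle satisfying (1), $\theta_0\sim\pi$ implies that every later state has law $\pi$.

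Say that it has *budget* $B$ if its expected number of requests in any set $A$ is at most $B\pi(A)$. An exact chain that takes $T$ steps, with a batch of size $b$ at the current state, has budget $bT$. Our benchmark is an instance of the classical Cramér–Rao inequality.

**Lemma 1.** *Let $\hat f$ be the average of a bounded function $f$ over a fixed stretch of an exact sampler with budget $B$. Let $\psi\in C_c^\infty$ be nonzero, with $\Sigma$ uniformly positive definite on its support. Then*
$$\operatorname{Var}\hat f\ \ge\ \frac{\operatorname{Cov}_\pi(f,\psi)^2}{\|\psi\|^2+B\,\pi(\nabla\psi^\top\Sigma^{-1}\nabla\psi)}. \tag{2}$$

Exact samplers can fall far short of (2). The subsampled Bouncy Particle Sampler (BPS) moves with a unit velocity $v$, refreshed at a constant rate (Bouchard-Côté et al., 2018; Vanetti et al., 2017). It requests gradients at a rate $G_2\ge\sup|g|$, and reflects $v$ in $g$ with probability $(g\cdot v)_+/G_2$. It is exact, with $v$ uniform on the sphere.

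**Lemma 2.** *If $|\nabla U|\le\delta G_2$ on the support of $\psi$, with $\delta<1$, then BPS satisfies (2) with $B$ replaced by $B/((1-\delta)\sqrt d)$.*

*Proof of both lemmas.* See Appendix A.1.

Related lower bounds appear in Johndrow et al. (2020) and Chatterji et al. (2022).

### 2.3 GRADIENT-BASED DYNAMICS

Stochastic-gradient Langevin dynamics (Welling and Teh, 2011) is biased at any fixed step size. Ahn et al. (2012) and Mandt et al. (2017) observed that SGD preconditioned by $2\Sigma^{-1}$ approximately samples a Gaussian posterior. T. Chen et al. (2014) and Matthews and Weare (2018) offset the gradient noise with a friction proportional to $\Sigma$. These corrections need a covariance estimate and are not exact in general.

Piecewise deterministic samplers are exact because their invariance condition is linear in the gradient (Bierkens et al., 2019). Agrawal et al. (2024) derive a diffusion limit for the subsampled Zig-Zag process. The closest work to ours is Monmarché et al. (2020). They use the linear condition to construct exact processes with small velocity jumps, and they find a friction along the direction of the force.

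We use the same invariance condition. The new ingredients are the jump rule and a second exact identity that it satisfies, from which all our efficiency results follow.

## 3 A NEW ACCEPTANCE TEST

Give the chain a momentum $p$ with Laplace density $\rho(p)=2^{-d}e^{-|p|_1}$ and velocity $v=\operatorname{sign}(p)$. This is the momentum of Hamiltonian Zig-Zag (Nishimura et al., 2024) and the update direction of Signum (Bernstein et al., 2018). Choose $\varepsilon>0$, a learning rate $\eta\le\varepsilon/G$ and a refresh probability $q\in(0,1)$. Set
$$c=\int_0^1e^{-\varepsilon r}dr,\qquad m=\int_0^1re^{-\varepsilon r}dr,\qquad h=(1-q)c\eta .$$

> **Algorithm 1.** One step from $(\theta,p)$.
>
> 1. With probability $q$, draw a new $p\sim\rho$ and go to line 4.
> 2. Otherwise request $g$ at $\theta$, and draw $X\sim\mathrm{Exp}(1)$.
> 3. Let $t$ be the largest number in $[0,1]$ such that
> $$\varepsilon t+|p-t\eta g|_1-|p|_1\le X,$$
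> and set $p\leftarrow p-t\eta g$.
> 4. Draw $Y\sim\mathrm{Exp}(1)$ and set $\theta\leftarrow\theta+hY\operatorname{sign}(p)$.

Line 3 accepts as much of the gradient as an exponential allowance will pay for. Peters and de With (2012) apply such an allowance to potential energy, and here it is applied to kinetic energy. The left side is nondecreasing and piecewise linear with at most $d$ breakpoints, so median selection finds $t$ in $O(d)$ operations.

**Lemma 3.** *Fix $a=-\eta g$, draw $p\sim\rho$, and let $p'=p+ta$. Then $t$ has the law of $\min(1,X/\varepsilon)$, whatever $a$ is. For every bounded $F$,*
$$\mathbb E F(p')=\rho\big[(1+c\,a\cdot v)F\big], \tag{3}$$
$$\mathbb E\, tF(p')=\rho\big[(c+m\,a\cdot v)F\big]. \tag{4}$$
*Moreover $\mathbb Et=c$, $\mathbb Et^2=2m$, and $\kappa:=2m/c^2\in[1,1+\varepsilon]$.*

*Proof.* See Appendix A.2.

In particular, a fraction $e^{-\varepsilon}$ of the gradients is accepted in full. Identity (3) will give exactness, and (4) will give efficiency.

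## 4 THE CORRECTION VARIABLE

Let $\mu=\pi\otimes\rho$. The right side of (3) is affine in $g$, so we can average it without knowing the noise. Lines 1–3 therefore send $\mu$ to the density
$$\mu^+=\mu\,(1-h\,v\cdot\nabla U)=\rho(p)\,(\pi+h\,v\cdot\nabla\pi)(\theta). \tag{5}$$
The step length $Y$ now plays the role of the correction variable of Seita et al. Here the deconvolution has a closed form:
$$\int_0^\infty e^{-r}(\pi+h\,v\cdot\nabla\pi)(\theta-hrv)\,dr=-\int_0^\infty\frac{d}{dr}\big[e^{-r}\pi(\theta-hrv)\big]dr=\pi(\theta). \tag{6}$$
The term at infinity vanishes because $e^{-r}\pi(\cdot-hrv)$ has $L^1$ norm $e^{-r}$.

**Theorem 1.** *For every oracle satisfying (1), Algorithm 1 leaves $\mu$ invariant. From every initial state, its law converges to $\mu$ in total variation.*

*Proof.* Invariance is (5) and (6). For convergence see Appendix A.3.

The algorithm can also be run when the noise is unbounded.

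**Lemma 4.** *Suppose only that $g$ is unbiased and $|\nabla U|_1\le G$. Start from $\mu$, and replace $g$ by zero whenever $|g|_1>G/2$. The first $T$ steps are then within total variation*
$$\frac{2T}{G}\,\mathbb E_{\theta\sim\pi}\mathbb E\big[\,|g|_1\mathbf 1\{|g|_1>G/2\}\big]$$
*of a stationary run of Algorithm 1 with an oracle satisfying (1).*

*Proof.* See Appendix A.3.

## 5 ANALYSIS

From now on the chain starts from $\mu$. For a vector field $J$, define the overhead
$$\omega(J)=\frac{8q}{h^2}\|J\|^2+\frac6q\|DJ\|^2 .$$
For a suitable $q$, this is linear in $G$. The main terms below are quadratic in the size of the noise.

### 5.1 THE CHAIN PERFORMS NATURAL-GRADIENT SGD

Let $g_k$ be the gradient requested at $\theta_k$. Set $\hat g_k=g_k/(1-q)$ on gradient steps and $\hat g_k=0$ on refresh steps. Put $\gamma=(2-\kappa)/(1-q)$, which tends to $1$ as $\varepsilon,q\to0$.

**Theorem 2.** *Let $\psi\in C_c^2$, and let $M$ be $C^1$ and invertible near its support. Set $J=2M^{-1}\nabla\psi$. Then*
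$$\gamma\big(\psi(\theta_T)-\psi(\theta_0)\big)=\sum_{k=0}^{T-1}\big(\operatorname{div}J(\theta_k)-\hat g_k\cdot J(\theta_k)\big)+\mathrm{Err}, \tag{7}$$
*where*
$$\|\mathrm{Err}\|\le\sqrt T\left(\sqrt{\frac{\varepsilon\,\pi(J^\top MJ)}{1-q}}+2\sqrt{\omega(J)}+3\|\operatorname{div}J\|\right)+\frac{3\|J\|}{h}.$$

*Proof.* See Appendix A.5.

The term $-\hat g_k\cdot J$ is the first-order change in $\psi$ under the update $\theta\leftarrow\theta-2M^{-1}\hat g_k$. The term $\operatorname{div}J$ contains the Itô correction and the drift due to the varying metric. Equation (7) holds along the path, with the gradients that the chain actually received. When the error is small, the minibatches thus supply all the noise in the motion of $\theta$.

### 5.2 ATTAINING THE INFORMATION BOUND

On the scale of the posterior, the noise in a single gradient grows with the dataset. We therefore consider targets $\pi_n$ and oracles with noise scale $s_n\to\infty$, in a fixed dimension. Assume the following.

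- **(A1)** $\pi_n\to\pi\propto e^{-U}$ in total variation, and $\nabla U_n\to\nabla U$ locally uniformly.
- **(A2)** $M_n/s_n^2\to\Sigma_*$ locally in $C^1$. The limits $U$ and $\Sigma_*$ are smooth, and $\Sigma_*\succeq\sigma_0I$ for some $\sigma_0>0$.
- **(A3)** $G_n=o(s_n^2)$.

A tight bound would typically have $G_n\asymp s_n$, so (A3) allows it to be loose by any factor $o(s_n)$. Run Algorithm 1 with $\varepsilon_n=\sqrt{G_n}/s_n$ and $\eta_n=q_n=\varepsilon_n/G_n$.

Let $\mathcal L=-\operatorname{div}_\pi(\Sigma_*^{-1}\nabla)$. The metric $\Sigma_*$ is complete, so $\mathcal L$ is essentially self-adjoint on $C_c^\infty\subset L^2(\pi)$ (Bakry et al., 2014, Section 3.2). Let $\nu_f$ be the spectral measure of $f-\pi f$ for $\mathcal L$, and define
$$b_\tau(f)=\int\frac{\nu_f(d\lambda)}{1+\tau\lambda},\qquad V(f)=\int\frac{\nu_f(d\lambda)}{\lambda}\in[0,\infty].$$

**Theorem 3.** *Assume (A1)–(A3).*

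*(a) The finite-dimensional distributions of $(\theta_{\lfloor\tau s_n^2\rfloor})_{\tau\ge0}$ converge to those of the stationary diffusion*
$$d\Theta=2\big(\operatorname{div}\Sigma_*^{-1}-\Sigma_*^{-1}\nabla U\big)d\tau+2\Sigma_*^{-1/2}dW. \tag{8}$$

*(b) Fix a bounded measurable $f$ and $\tau>0$, and let $T=\lfloor\tau s_n^2\rfloor$. Every sequence of exact samplers with budget $T$ has $\liminf_n\operatorname{Var}\hat f\ge b_\tau(f)$. For BPS the lower bound is $b_{\tau/\sqrt d}(f)$.*

*(c) For Algorithm 1, the limit $e_\tau(f)=\lim_n\operatorname{MSE}_T(f)$ exists, and*
$$e_\tau(f)\le\Big(1+\frac1{2e}\Big)b_\tau(f),\qquad \lim_{\tau\to\infty}\tau e_\tau(f)=\lim_{\tau\to\infty}\tau b_\tau(f)=V(f).$$

*Proof.* See Appendix A.6.

One chain is therefore optimal for all observables, including on multimodal targets with state-dependent noise. For BPS the corresponding long-run constant is at least $\sqrt d\,V(f)$.

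For likelihood gradients, $\Sigma_*$ is the empirical Fisher information, so (8) is a Riemannian Langevin diffusion of the kind studied by Girolami and Calderhead (2011). It arises here as a high-friction limit, as in Hottovy et al. (2015).

### 5.3 BOUNDS IN ANY DIMENSION

The next result needs only (1).

**Theorem 4.** *For $J\in C_c^1(\mathbb R^d;\mathbb R^d)$, let*
$$\beta^2=\frac{(1+\varepsilon)^2}{1-q}\,\pi(J^\top MJ)+\omega(J).$$
*Then for all $f\in L^2(\pi)$ and $T\ge1$,*
$$\sqrt{\operatorname{MSE}_T(f)}\le\|f-\pi f-\operatorname{div}_\pi J\|+\frac{\beta+\|\operatorname{div}_\pi J\|}{\sqrt T}+\frac{\beta+3\|J\|/h}{T}.$$

*Proof.* See Appendix A.7.

For convex $U$ there is a good choice of $J$ for every $f$. Let $C_P$ be any constant such that $\operatorname{Var}_\pi\phi\le C_P\|\nabla\phi\|^2$ for all $\phi$.

**Theorem 5.** *Let $U$ be smooth and convex, and suppose that for some $n,\sigma\ge0$,*
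$$\Sigma(\theta)\preceq n\nabla^2U(\theta)+\sigma^2I. \tag{9}$$
*Take $\varepsilon\le1/2$, $\eta=\varepsilon/G$ and $q=\varepsilon/(2G\sqrt{C_P})$. Then for all $f\in L^2(\pi)$ and $T\ge1$,*
$$\operatorname{MSE}_T(f)\le\frac{n_*}{T}\operatorname{Var}_\pi f,\qquad n_*=(1+12\varepsilon)(n+\sigma^2C_P)+\frac{140\,G\sqrt{C_P}}{\varepsilon}.$$
*If (9) holds only on a set $\Omega$, the bound holds for $|f|\le1$ with the extra term $4T\pi(\Omega^c)$.*

*Proof.* See Appendix A.8.

An effective sample thus costs at most $n_*$ gradients. The noise-to-curvature ratio $n$ is invariant under affine changes of variable, and the algorithm does not need to know it. No smoothness constant appears.

Theorem 5 also gives a mixing time when (9) holds everywhere. Let $Q$ be the kernel that draws $p\sim\rho$ and then runs a uniform number of steps in $\{1,\dots,T\}$. The function $Qf-\pi f$ is a conditional expectation of the estimation error, so $\|Qf-\pi f\|^2\le(n_*/T)\operatorname{Var}_\pi f$. With $T=\lceil2n_*\rceil$, each application of $Q$ at least halves the $\chi^2$ divergence from $\pi$.

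## 6 EXAMPLES

### 6.1 REGULAR MODELS AND TEMPERING

Let $n=N/K$, and use the coordinates $\sqrt n(\theta-\hat\theta)$ around the mode $\hat\theta$. This only rescales $\eta$, so the algorithm does not need $\hat\theta$. Here $s_n^2=n$. Conditions (A1) and (A2) describe the usual Bernstein–von Mises limit: $U$ is quadratic with Hessian $H$, and $\Sigma_*$ is the covariance of the score. For a Lipschitz log-prior, (A3) asks that $\max_i\sup|\nabla\ell_i|_1=o(\sqrt n)$.

When these conditions hold and the model is well specified, $\Sigma_*=H$. The spectrum of $\mathcal L$ is then $\{0,1,2,\dots\}$, whatever $H$ is. Formula (14) below gives $e_\tau(f)\le\operatorname{Var}_\pi f/\tau$. So every $N/K$ data points yield at least one effective sample.

### 6.2 LOGISTIC REGRESSION

Let $\ell_i(\theta)=\log(1+e^{-y_ix_i\cdot\theta})$ with $y_i=\pm1$, a flat prior, $K=1$ and $N\ge2$. Suppose that $U$ has a minimizer $\hat\theta$ with $H=\nabla^2U(\hat\theta)\succ0$. Define
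$$\hat C=\sum_i\nabla\ell_i(\hat\theta)\nabla\ell_i(\hat\theta)^\top,\qquad \Lambda=\lambda_{\max}(H^{-1}\hat C),\qquad \delta^2=8(d+3\log N)\max_ix_i^\top H^{-1}x_i .$$

**Corollary 1.** *There is a universal constant $C$ with the following property. If $\delta\le1/2$ and $\varepsilon\le1/2$, then Algorithm 1 can be tuned so that for all $|f|\le1$ and $T\ge1$,*
$$\operatorname{MSE}_T(f)\le\frac NT\left[(1+12\varepsilon)e^{3\delta}\Lambda+\frac{C\max_i|x_i|_1}{\varepsilon\sqrt{\lambda_{\min}(H)}}\right]\operatorname{Var}_\pi f+\frac{4T}{N^3}.$$

*Proof.* See Appendix A.9.

The information equality for a well-specified model corresponds to $\Lambda\to1$. Suppose also that $\delta\to0$ and $\max_i|x_i|_1^2/\lambda_{\min}(H)\to0$. Since $H$ is a sum of $N$ terms, this allows the dimension and the condition number to grow polynomially in $N$. Letting $\varepsilon\to0$ slowly, an effective sample costs at most $(1+o(1))N$ gradients.

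For comparison, a noise term based on total variance, as in F. Chen et al. (2026), is here of order $N\operatorname{tr}\hat C/\lambda_{\min}(H)$. This is at least $Nd$ when $\hat C=H$.

## 7 CONCLUSIONS AND DISCUSSIONS

Minibatch noise can drive an exact sampler at the cost of SGD, and at large noise it does so with no loss of information. Momentum does not escape the information limit, but it reaches the limit with a batch of size one.

The optimality statement has a definite scope. It concerns samplers that use a given oracle at points distributed according to the target. Control variates on a stored dataset change the oracle and can cost much less than one pass per sample (Bierkens et al., 2019). Theorems 1 and 4 then apply to the new oracle whenever it satisfies (1). Our quantitative bounds concern stationary runs or starts of finite $\chi^2$ divergence, and we have not tested the method numerically.

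# Appendix

## A PROOFS

### A.1 PROOF OF LEMMAS 1 AND 2

Put $S=(g-\nabla U)^\top\Sigma^{-1}\nabla\psi$, with $S=0$ off the support of $\psi$. This variable is bounded, and
$$\mathbb ES=0,\qquad \mathbb E[gS]=\nabla\psi,\qquad \mathbb ES^2=\nabla\psi^\top\Sigma^{-1}\nabla\psi.$$
For small $\alpha$, the law $(1+\alpha S)P_\theta$ is therefore an oracle for $\pi_\alpha\propto e^{-U-\alpha\psi}$. It has the same support as $P_\theta$.

Let $\mathbb P_\alpha$ be the law of the run with this oracle and $\theta_0\sim\pi_\alpha$. The initial state contributes $\frac{\alpha^2}2\operatorname{Var}_\pi\psi+O(\alpha^3)$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_\alpha)$. A request at $\theta$ contributes $-\mathbb E\log(1+\alpha S)=\frac{\alpha^2}2\mathbb ES^2+O(\alpha^3)$, uniformly in $\theta$. The chain rule and the budget condition give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\alpha)\le\tfrac12\alpha^2\mathcal I+O(\alpha^3),$$
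where $\mathcal I$ is the denominator of (2).

Exactness gives $\mathbb E_\alpha\hat f=\pi_\alpha f=\pi f-\alpha\operatorname{Cov}_\pi(f,\psi)+O(\alpha^2)$. Since $\hat f$ is bounded, Pinsker's inequality gives $\operatorname{Var}_\alpha\hat f\to\operatorname{Var}_0\hat f$. For each real $x$, the variational formula for relative entropy yields
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\alpha)\ge x\alpha\,\mathbb E_0\hat f-\log\mathbb E_\alpha e^{x\alpha\hat f}=\alpha^2\Big(x\operatorname{Cov}_\pi(f,\psi)-\frac{x^2}2\operatorname{Var}_0\hat f\Big)+o(\alpha^2).$$
Letting $\alpha\to0$ and optimizing over $x$ proves Lemma 1.

The path of BPS depends on a request only through a censored observation. It sees $g$ with probability $z=(g\cdot v)_+/G_2$, and otherwise sees only that no reflection occurred. In the relative entropy, $\mathbb ES^2$ is accordingly replaced by
$$\mathbb E[zS^2]+\frac{(\mathbb E[zS])^2}{1-\mathbb Ez}\le\frac{\mathbb E[zS^2]}{1-\mathbb Ez},$$
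where we used Cauchy–Schwarz. Since $x_+\le(1+x)/2$ on $[-1,1]$, we have $1-\mathbb Ez\ge(1-\delta)/2$.

Requests arrive at a constant Poisson rate, so we average with $v$ uniform and independent of $\theta$. For fixed $g$, the average of $z$ over $v$ is at most $1/(2\sqrt d)$. This proves Lemma 2. ∎

### A.2 PROOF OF LEMMA 3

Let $\Phi(r)=\varepsilon r+|p+ra|_1-|p|_1$. Since $|a|_1\le\varepsilon$, we have $\Phi'(r)=\varepsilon+a\cdot v(p+ra)\ge0$ almost everywhere. Given $p$, the variable $t$ thus has density $\Phi'e^{-\Phi}$ on $[0,1)$ and an atom of mass $e^{-\Phi(1)}$ at $1$.

Now $\rho(p)e^{-\Phi(r)}=e^{-\varepsilon r}\rho(p+ra)$. Changing variables to $p+ra$ gives, for bounded $\chi$ and $F$,
$$\mathbb E[\chi(t)F(p')]=e^{-\varepsilon}\chi(1)\,\rho F+\Big(\int_0^1\chi(r)e^{-\varepsilon r}dr\Big)\rho[(\varepsilon+a\cdot v)F].$$
Taking $F=1$ gives the law of $t$, and hence $\mathbb Et=c$ and $\mathbb Et^2=2m$. Taking $\chi=1$ gives (3), because $e^{-\varepsilon}+\varepsilon c=1$. Taking $\chi(r)=r$ gives (4), because $e^{-\varepsilon}+\varepsilon m=c$.

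Finally $c^2\le\mathbb Et^2\le c$, and $1/c\le1+\varepsilon$. ∎

### A.3 PROOF OF THEOREM 1 AND LEMMA 4

Consider a block of $d+1$ refresh steps whose first $d$ velocities are linearly independent. Such a block has a fixed positive probability, independently of the past.

On this event, $\sum_{k\le d}Y_kv_k$ has a density. The density is positive almost everywhere, because the event is invariant under each sign change $v_k\mapsto-v_k$. The last momentum is an independent draw from $\rho$. Hence the state at the end of the block has a law equivalent to $\mu$, whatever the initial state.

The chain is therefore $\mu$-irreducible and aperiodic. Such a chain with invariant law $\mu$ converges in total variation from $\mu$-almost every state (Tierney, 1994, Theorem 1). One of these blocks occurs almost surely, so convergence holds from every state. This completes Theorem 1.

For Lemma 4, let $g^\circ$ be the truncated gradient and put $z(\theta)=(2/G)\mathbb E|g-g^\circ|_1$. Define a new oracle $\tilde g$ as follows.

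- If $z=0$, set $\tilde g=g^\circ$.
- If $0<z\le1$, set $\tilde g=g^\circ+\xi\,\mathbb E(g-g^\circ)/z$, with $\xi$ an independent Bernoulli$(z)$ variable.
- If $z>1$, set $\tilde g=\nabla U$.

This oracle satisfies (1), and it differs from $g^\circ$ with probability at most $z$. The chain that uses $\tilde g$ is stationary. The two chains can therefore be coupled to agree for $T$ steps except with probability $T\pi(z)$. ∎

### A.4 FORWARD AND BACKWARD COMPENSATION

The next lemma is a forward–backward martingale decomposition in the spirit of Lyons and Zheng (1988). We apply it to functions linear in $p$, as is usual in hypocoercivity (Dolbeault et al., 2015).

Let $Z_k=(\theta_k,p_k)$, and let $Z_k^+=(\theta_k,p_{k+1})$ be the state after the momentum update. For $z=(\theta,p)$ write $z(r)=(\theta+hrv,p)$. Define
$$I_k\varphi=\int_0^{Y_k}\varphi(Z_k^+(r))\,dr,\qquad \mathcal R\varphi(z)=\int_0^\infty e^{-r}\varphi(z(r))\,dr .$$
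Sums in this subsection run over $0\le k<T$.

**Lemma 5.** *Let $\varphi\in L^2(\mu)$. Let $\zeta_k$ be a fixed square-integrable function of $Z_k$ and the randomness in the $k$th momentum update.*

*(F) If $\mathbb E[\zeta_k\mid Z_k]=\varphi(Z_k)$, then $\|\sum(\zeta_{k+1}-I_k\varphi)\|=\sqrt T\|\zeta\|$. Hence $\|\sum(\zeta_k-I_k\varphi)\|\le(\sqrt T+2)\|\zeta\|$.*

*(B) If $\mathbb E[\zeta_ku(Z_k^+)]=\mu(\varphi u)$ for all bounded $u$, then $\|\sum(\zeta_k-I_k\varphi)\|=\sqrt T\|\zeta\|$.*

*Proof.* We have $hG\le1-e^{-\varepsilon}$, so (5) gives $e^{-\varepsilon}\le d\mu^+/d\mu\le2$. Since $\mu^+\mathcal R=\mu$, the operator $\mathcal R$ is bounded on $L^2(\mu)$. The hypothesis in (B) and the identities below therefore extend to $u\in L^2(\mu)$.

Given $Z_k^+$, both $I_k\varphi$ and $\varphi(Z_{k+1})$ have mean $\mathcal R\varphi(Z_k^+)$. Because $Y_k$ is memoryless,
$$\mathbb E[I_k\varphi\cdot u(Z_{k+1})]=\mathbb E\int_0^\infty e^{-r}(\varphi\,\mathcal Ru)(Z_k^+(r))\,dr=\mu(\varphi\,\mathcal Ru). \tag{10}$$
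Writing the square as an ordered double integral gives, in the same way, $\mathbb E(I_k\varphi)^2=2\mu(\varphi\,\mathcal R\varphi)$.

In case (F), the terms $\zeta_{k+1}-I_k\varphi$ are martingale differences for the filtration observed just after each momentum update. By (10), $\mathbb E[\zeta_{k+1}I_k\varphi]=\mu(\varphi\,\mathcal R\varphi)$. Each term thus has second moment $\|\zeta\|^2$.

In case (B), let $D_k=\zeta_k-I_k\varphi$. The hypothesis and (10) give
$$\mathbb E[D_ku(Z_{k+1})]=\mu(\varphi\,\mathcal Ru)-\mu(\varphi\,\mathcal Ru)=0.$$
For $l>k$, the conditional mean of $D_l$ given the history through $Z_{k+1}$ is a function of $Z_{k+1}$. So the $D_k$ are orthogonal. Also $\mathbb E[\zeta_kI_k\varphi]=\mathbb E[\zeta_k\mathcal R\varphi(Z_k^+)]=\mu(\varphi\,\mathcal R\varphi)$, which gives $\mathbb ED_k^2=\|\zeta\|^2$. ∎

Now fix $J\in C_c^1$ and define
$$\Gamma=\frac{p\cdot J}h,\qquad A=p^\top(DJ)v-\operatorname{div}J.$$
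Writing $DJ=(a_{ij})$, we have
$$A=\sum_i(|p_i|-1)a_{ii}+\sum_{i<j}v_iv_j\big(|p_i|a_{ij}+|p_j|a_{ji}\big).$$
These summands are centered and orthogonal under $\rho$. Since $\mathbb E|p_i|=1$ and $\mathbb Ep_i^2=2$, we obtain
$$\|A\|^2\le3\|DJ\|^2,\qquad \|\Gamma\|^2=2\|J\|^2/h^2.$$
The function $\Gamma$ is odd in $p$ and $A$ is even, so they are orthogonal for each $\theta$.

On refresh steps, put
$$\alpha_k=-\Gamma(Z_k^+)+\frac{A(Z_k)-A(Z_k^+)}{2q},\qquad \alpha_k'=\Gamma(Z_k)-\frac{A(Z_k)-A(Z_k^+)}{2q}.$$
On gradient steps set both to zero. At a refresh, the old and new momenta are independent draws from $\rho$. It follows that $\alpha$ satisfies (F) and $\alpha'$ satisfies (B), both with $\varphi=A/2$, and that
$$\|\alpha\|^2=\|\alpha'\|^2=q\|\Gamma\|^2+\frac{\|A\|^2}{2q}\le\frac{\omega(J)}4. \tag{11}$$

The derivative of $\Gamma(z(r))$ in $r$ is $\operatorname{div}J+A$. Adding the jump of $\Gamma$ at the momentum update gives
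$$\Gamma(Z_{k+1})-\Gamma(Z_k)=-\frac{t_k}c\,\hat g_k\cdot J(\theta_k)-\alpha_k-\alpha'_k+I_k(\operatorname{div}J+A). \tag{12}$$
Terms containing $\hat g_k$ are zero on refresh steps. On gradient steps, Lemma 3 shows that $t_k$ is independent of $(\theta_k,g_k)$.

### A.5 PROOF OF THEOREM 2

Let $\xi_k=c^{-1}(t_k-c)\,\hat g_k\cdot J(\theta_k)$. Subtracting $c$ times (3) from (4) gives
$$\mathbb E[(t-c)F(p')]=(m-c^2)\,\rho[(a\cdot v)F].$$
Substitute $a=-\eta g$ and average over $g$ and $\theta$. This shows that $\xi$ satisfies (B) with
$$\varphi=\frac{\eta(c^2-m)}c\,v^\top MJ=\gamma h\,v\cdot\nabla\psi .$$
Hence $I_k\varphi=\gamma(\psi(\theta_{k+1})-\psi(\theta_k))$. Also
$$\|\xi\|^2=\frac{\kappa-1}{1-q}\,\pi(J^\top MJ)\le\frac{\varepsilon}{1-q}\,\pi(J^\top MJ).$$

Summing (12) shows that the error in (7) satisfies
$$-\mathrm{Err}=\Gamma(Z_T)-\Gamma(Z_0)+\sum_{k<T}\Big[(\xi_k-I_k\varphi)+(\alpha_k-\tfrac12I_kA)+(\alpha'_k-\tfrac12I_kA)+(\operatorname{div}J(\theta_k)-I_k\operatorname{div}J)\Big].$$
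Apply (B) to the first and third sums, and (F) to the second and fourth. Together with (11), this gives
$$\|\mathrm{Err}\|\le2\|\Gamma\|+\sqrt T\|\xi\|+(\sqrt T+1)\sqrt{\omega(J)}+(\sqrt T+2)\|\operatorname{div}J\|,$$
which implies the stated bound. ∎

### A.6 PROOF OF THEOREM 3

**(a)** By (A2), $G_n\to\infty$. By (A3), $\varepsilon_n\to0$. It follows that $q_n\to0$, $h_n/q_n\to1$ and $s_n^2q_n=1/\varepsilon_n\to\infty$.

Fix $\psi\in C_c^\infty$ and let $J_n=2M_n^{-1}\nabla\psi$. Then $s_n^2J_n\to2\Sigma_*^{-1}\nabla\psi$ in $C^1$. For $T=O(s_n^2)$, Theorem 2 gives
$$\|\mathrm{Err}\|=O\big(\sqrt{\varepsilon_n}+(s_n^2q_n)^{-1/2}+s_n^{-1}+(s_n^2q_n)^{-1}\big)\to0.$$

Write $\Theta^n_u=\theta_{\lfloor us_n^2\rfloor}$. Fix $a\ge0$, and let $F_n$ be functions of the path up to time $a$ with $|F_n|\le1$. For $u\ge a$, set $m_u^n(\phi)=\mathbb E[F_n\phi(\Theta_u^n)]$.

The conditional mean of $\hat g_k$ given the past is $\nabla U_n(\theta_k)$, and $s_n^2\operatorname{div}_{\pi_n}J_n\to-2\mathcal L\psi$ uniformly. By stationarity, (7) therefore gives, for $b\ge a$,
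$$m_b^n(\psi)-m_a^n(\psi)+2\int_a^bm_u^n(\mathcal L\psi)\,du\to0. \tag{13}$$
For bounded measurable $\phi$, we also have $|m_u^n(\phi)|\le\pi_n|\phi|\to\pi|\phi|$.

From any subsequence, extract a further one along which $m_u^n(\psi)$ converges for a countable dense set of times and a countable $L^1(\pi)$-dense set of $\psi\in C_c^\infty$. Equation (13) gives asymptotic equicontinuity in $u$, so convergence extends to all $u\ge a$. The $L^1$ bound extends it to all bounded measurable $\phi$. The limit has the form $\pi(y_u\phi)$ with $|y_u|\le1$.

By (13), $y$ is a weak solution of $\partial_uy=-2\mathcal Ly$, tested on $C_c^\infty$. That space is a core for $\mathcal L$, so $y_b=e^{-2(b-a)\mathcal L}y_a$. Since the subsequence was arbitrary,
$$\mathbb E\,F_n\big[\phi(\Theta^n_b)-(e^{-2(b-a)\mathcal L}\phi)(\Theta^n_a)\big]\to0$$
for all bounded measurable $\phi$. The generator of (8) is $-2\mathcal L$. Induction on the number of time points proves (a), including for products of bounded measurable functions.

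**(b)** On compact sets $\Sigma_n/s_n^2\to\Sigma_*$, because $\nabla U_n$ is bounded there. Lemma 1 gives
$$\liminf_n\operatorname{Var}\hat f\ge\sup_{\psi\in C_c^\infty}\frac{\langle f-\pi f,\psi\rangle^2}{\langle\psi,(1+\tau\mathcal L)\psi\rangle}=b_\tau(f),$$
where the equality again uses the core property. For BPS we have $G_2\to\infty$, so Lemma 2 applies with $\delta\to0$.

**(c)** By (a), the autocovariance of $f$ at lag $\lfloor us_n^2\rfloor$ converges to $\int e^{-2u\lambda}\nu_f(d\lambda)$. Bounded convergence gives
$$e_\tau(f)=\int\Psi(2\tau\lambda)\,\nu_f(d\lambda),\qquad \Psi(x)=\frac{2(x-1+e^{-x})}{x^2}\le\frac2x. \tag{14}$$
We have $(1+x/2)\Psi(x)=1+k(x)/x^2$, where $k(x)=x-2+(x+2)e^{-x}$. Here $k(0)=k'(0)=0$ and $k''(x)=xe^{-x}\le1/e$. Thus $k(x)\le x^2/(2e)$, which proves the inequality.

Both $\tau\Psi(2\tau\lambda)$ and $\tau/(1+\tau\lambda)$ increase to $1/\lambda$ as $\tau\to\infty$. Monotone convergence gives the two limits. ∎

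### A.7 PROOF OF THEOREM 4

Let $w=m/c$. Subtracting $w$ times (3) from (4) gives $\mathbb E[(t-w)F(p')]=(c-w)\rho F$. Also $\mathbb E(t-w)^2=2m-2wc+w^2=w^2$. Define
$$\zeta_k=\frac wc\,\hat g_k\cdot J(\theta_k)+\alpha_k,\qquad \zeta_k'=\frac{t_k-w}c\,\hat g_k\cdot J(\theta_k)+\alpha'_k .$$
Then $\zeta$ satisfies (F) and $\zeta'$ satisfies (B), with respectively
$$\varphi=\frac wc\,\nabla U\cdot J+\frac A2,\qquad \varphi'=\Big(1-\frac wc\Big)\nabla U\cdot J+\frac A2 .$$
Gradient and refresh steps are disjoint, and $2w/c=\kappa\le1+\varepsilon$. By (11),
$$\|\zeta\|^2=\|\zeta'\|^2=\frac{\kappa^2\,\pi(J^\top MJ)}{4(1-q)}+\|\alpha\|^2\le\frac{\beta^2}4.$$

With $f_J=\operatorname{div}_\pi J$, equation (12) reads
$$I_kf_J=\Gamma(Z_{k+1})-\Gamma(Z_k)+(\zeta_k-I_k\varphi)+(\zeta'_k-I_k\varphi').$$
Lemma 5 gives $\|\sum_{k<T}I_kf_J\|\le2\|\Gamma\|+(\sqrt T+1)\beta$. Part (F), applied to $f_J(\theta_k)$, gives $\|\sum_{k<T}(f_J(\theta_{k+1})-I_kf_J)\|=\sqrt T\|f_J\|$.

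By stationarity, the average of $f-\pi f-f_J$ along the chain has norm at most $\|f-\pi f-f_J\|$. The triangle inequality completes the proof. ∎

### A.8 PROOF OF THEOREM 5

Put $R=G\sqrt{C_P}$, $y=R/\varepsilon$ and $n'=n+\sigma^2C_P$.

**Step 1: $d\le\sqrt3R$.** The marginal density of $\theta_i$ has total variation at most $\pi|\partial_iU|$, so its supremum is at most $\pi|\partial_iU|/2$. A density bounded by $L$ has variance at least $1/(12L^2)$, and $\operatorname{Var}_\pi\theta_i\le C_P$. Hence $\pi|\partial_iU|\ge(3C_P)^{-1/2}$. Summing over $i$ proves the claim.

Consequently $q\le\varepsilon$, $y\ge1$ and $h\ge\varepsilon/(3G)$.

**Step 2: reduction.** The functions $\operatorname{div}_\pi\nabla\phi$ with $\phi\in C_c^\infty$ are dense among the centered functions in $L^2(\pi)$. To see this, let $u\in L^2(\pi)$ be orthogonal to all of them. By elliptic regularity, $u$ is smooth and $\operatorname{div}_\pi\nabla u=0$. Integration by parts gives $\pi(\chi^2|\nabla u|^2)\le4\pi(u^2|\nabla\chi|^2)$ for every cutoff $\chi$. Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ shows that $u$ is constant.

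Since $\operatorname{MSE}_T$ is continuous on $L^2(\pi)$, it suffices to treat $f=\operatorname{div}_\pi J$ with $J=\nabla\phi$ and $\|f\|=1$.

**Step 3: bounds on $J$.** Bochner's identity reads
$$\|DJ\|^2+\pi(J^\top\nabla^2U\,J)=\|f\|^2=1.$$
Both terms on the left are nonnegative. Also $\|J\|^2=-\langle f,\phi-\pi\phi\rangle\le\sqrt{C_P}\|J\|$, so $\|J\|^2\le C_P$. By (9), $\pi(J^\top\Sigma J)\le n'$. Moreover
$$\|\nabla U\cdot J\|^2=\|\operatorname{div}J-f\|^2\le(\sqrt d+1)^2\le4d\le7R.$$
For $\varepsilon\le1/2$, we have $(1+\varepsilon)^2/(1-q)\le1+7\varepsilon$ and $7R(1+7\varepsilon)\le16y$. Finally $\omega(J)\le36y+12y$. Therefore
$$\beta^2\le B_0:=(1+7\varepsilon)n'+64y,\qquad 3\|J\|/h\le9y .$$

**Step 4: conclusion.** If $T<B_0$, the result follows from $\operatorname{MSE}_T(f)\le1$. Otherwise Theorem 4 gives
$$T\operatorname{MSE}_T(f)\le\Big(\sqrt{B_0}+2+\frac{9y}{\sqrt{B_0}}\Big)^2\le B_0+4\sqrt{B_0}+28y,$$
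where we used $B_0\ge64y$ and $y\ge1$. Since $4\sqrt{B_0}\le\varepsilon B_0+4/\varepsilon\le\varepsilon B_0+7y$, the right side is at most $(1+\varepsilon)B_0+35y\le n_*$.

If (9) holds only on $\Omega$, replace the oracle by the exact gradient outside $\Omega$. The modified oracle satisfies (1) and (9) everywhere, with the same target. The two chains agree for $T$ steps except with probability at most $T\pi(\Omega^c)$. The squared error is always at most $4$, which gives the extra term. ∎

### A.9 PROOF OF COROLLARY 1

Take $G=N\max_i|x_i|_1$ and $r^2=8(d+3\log N)$. Let
$$\Omega=\{\theta:(\theta-\hat\theta)^\top H(\theta-\hat\theta)\le r^2\}.$$
On $\Omega$ we have $|x_i\cdot(\theta-\hat\theta)|\le\delta$ for all $i$. The logistic function and its derivative both have $1$-Lipschitz logarithms. Hence, on $\Omega$,
$$\nabla^2U\succeq e^{-\delta}H,\qquad \Sigma\preceq M\preceq e^{2\delta}N\hat C\preceq e^{3\delta}N\Lambda\,\nabla^2U .$$

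Normalize so that $U(\hat\theta)=0$. Then $U\ge e^{-\delta}r^2/2\ge r^2/4$ on the boundary of $\Omega$, and by convexity also outside $\Omega$. Convexity further gives $U(\hat\theta+u/2)\le U(\hat\theta+u)/2$, and so $\pi(e^{U/2})\le2^d$. By Markov's inequality,
$$\pi(\Omega^c)\le2^de^{-r^2/8}\le N^{-3}.$$

By the Brascamp–Lieb inequality, $\pi$ conditioned on the convex set $\Omega$ has Poincaré constant at most $e^\delta/\lambda_{\min}(H)$. Two log-concave laws at total variation distance at most $1/2$ have Poincaré constants within a universal factor of each other (Milman, 2009). We may therefore take $C_P=C'/\lambda_{\min}(H)$, with $C'$ universal. Theorem 5 with $n=e^{3\delta}N\Lambda$ and $\sigma=0$ gives the result. ∎
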